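\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\BT}{\mathrm{BT}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Ccomp}{C_{\mathrm{comp}}}
\newcommand{\Chat}{\widehat{\mathcal{C}}_\gamma}
\newcommand{\pihat}{\widehat{\pi}_{\mathrm{LCP}}}
\newcommand{\ncal}{n_{\mathrm{cal}}}
\newcommand{\nopt}{n_{\mathrm{opt}}}

\title{LatentCP-DPO Revisited: A Short Proof of the Finite-Sample Suboptimality Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LatentCP-DPO trains a response policy against the worst preference distribution compatible with a conformal prediction set.
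\citet{xu2026} bound its KL-regularized suboptimality by a sum of approximation, conformal, and estimation terms, for both Bradley--Terry (BT) and Plackett--Luce (PL) feedback.
We give a short, self-contained proof of their theorem with its explicit constants.
The proof shows that the conformal term has a floor: when scores are bounded, no preference outcome is nearly certain, so a high coverage level forces many prediction sets to contain two outcomes.
With the stated constants, this floor already pays for the largest possible score error.
The only concentration argument is a binomial tail estimate.
The proof also removes the complexity hypothesis and two of the three error terms, and it applies simultaneously to every policy in the class.
In particular, the guarantee as stated does not distinguish LatentCP-DPO from any other way of choosing a policy from that class.
\end{abstract}

\tableofcontents

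\section{Introduction}
Direct Preference Optimization (DPO) fits a policy to observed comparisons or rankings by maximum likelihood \citep{rafailov2023}.
To account for uncertainty in these labels, \citet{xu2026} introduced LatentCP-DPO, which maximizes a worst-case log-likelihood over conformally calibrated sets of rewards.
Their main result, Theorem~2 of that paper, bounds the suboptimality of the learned policy by a multiple of
\[
    \mathcal{E}_\Pi+\Psi_{\alpha,\gamma}(\delta)+\frac{d_\Pi+\log(2/\delta)}{\nopt},
\]
whose terms represent approximation error, conformal uncertainty, and estimation error.

Their proof tracks the empirical optimizer.
It constructs a pointwise benchmark by strong convexity, and controls the distance to that benchmark by localized Rademacher complexity and Bousquet's inequality.
It then bounds the bias of the benchmark through gradient estimates, a coupling, and a calibration bound.
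This leads to two questions:
\emph{How small can the conformal term be}, and
\emph{which properties of the optimizer does the guarantee need}?

We show that the conformal term is, with high probability, bounded away from zero, and that the only property needed is membership in the policy class.

\begin{itemize}[leftmargin=*]
    \item \textbf{A floor for the conformal term.}
    We bound $\Psi_{\alpha,\gamma}(\delta)$ from below by a constant that depends only on the feedback model, the score bound, and the number of candidates.
    The argument compares the conformal threshold with a median of the second-smallest nonconformity score.

    \item \textbf{A short proof at full strength.}
    The floor allows us to replace the analysis of the optimizer by the triangle inequality.
    This proves the theorem of \citet{xu2026} for both feedback models, with the explicit constants of its full statement.

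    \item \textbf{A stronger conclusion from fewer hypotheses.}
    Our bound holds for all policies in the class at once.
    It needs no complexity condition and contains no approximation, estimation, or optimization error.
\end{itemize}

\section{Related Work}
\textbf{Conformal Pessimism in Preference Optimization.}
\citet{zheng2026} obtain uncertainty sets for latent variables by inverting conformal prediction sets through a forward model.
\citet{xu2026} apply this construction to preference learning.
The framework and the guarantee studied here are theirs, and theirs is the only earlier proof known to us.
They point out that the conformal term need not vanish, and they construct BT instances with persistent bias.
Our lower bound concerns the conformal term itself and holds in every instance that satisfies their assumptions.

\textbf{Coverage and Size of Prediction Sets.}
It is well understood that uncertain labels force large prediction sets.
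\citet{sadinle2019} characterize the smallest sets at a given coverage level, and \citet{correia2024} bound set sizes from below using Fano's inequality.
Comparing a conformal threshold with a fixed quantile through a binomial count is the method of \citet{vovk2012}, also used in Lemma~7 of \citet{xu2026}.
Our Lemma~\ref{lem:floor} is an elementary instance of the first principle, proved by this method.
What we add is the observation that it implies the suboptimality guarantee.

\textbf{KL-Regularized Objectives.}
Writing regularized suboptimality as a KL divergence is standard \citep{rafailov2023}, and bounds that are quadratic in the reward error appear in \citet{zhao2024}.
The particular inequality we need is Lemma~6 of \citet{xu2026}.
We keep their short symmetry argument for it and include the proof.

\section{Preliminaries}
\textbf{KL-Regularized Suboptimality.}
Prompts $s$ have law $\rho$, responses lie in a countable set $\mathcal{A}(s)$, and $\pi_{\mathrm{ref}}$ is a reference policy of full support.
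For a reward $r^\star$ and $\beta>0$, put
\[
    J(\pi)=\E_{s\sim\rho,\,a\sim\pi(\cdot\mid s)}[r^\star(s,a)],
    \qquad
    H(\pi)=\E_{s\sim\rho}\bigl[\KL(\pi(\cdot\mid s)\,\|\,\pi_{\mathrm{ref}}(\cdot\mid s))\bigr].
\]
Let $J_\beta=J-\beta H$ and $\mathrm{SubOpt}_\beta(\pi,\pi^\dagger)=J_\beta(\pi^\dagger)-J_\beta(\pi)$.
The optimal policy and the implicit reward of a policy $\pi$ are
\[
    \pi^\star(a\mid s)=\frac{\pi_{\mathrm{ref}}(a\mid s)\,e^{r^\star(s,a)/\beta}}{Z(s)},
    \qquad
    r_\pi(s,a)=\beta\log\frac{\pi(a\mid s)}{\pi_{\mathrm{ref}}(a\mid s)},
\]
where the normalizer $Z(s)$ is assumed finite and positive.
We abbreviate
\[
    \mathcal{K}(\pi)=\E_{s\sim\rho}\bigl[\KL(\pi(\cdot\mid s)\,\|\,\pi^\star(\cdot\mid s))\bigr].
\]

\textbf{Preference Models and Comparison Scores.}
A context $D$ consists of a prompt and $K$ candidate responses.
Write $\sigma(t)=1/(1+e^{-t})$.
For the model $\M=\BT$, we have $K=2$, the outcome space is $\mathcal{Y}=\{0,1\}$, and the comparison score is the scalar $x_\pi(D)=r_\pi(s,a^1)-r_\pi(s,a^0)$.
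For $\M=\PL$, the number $K\geq2$ is fixed, $\mathcal{Y}$ consists of the permutations of $\{1,\ldots,K\}$, and $x_\pi(D)\in\mathbb{R}^K$ is the vector $(r_\pi(s,a^k))_{k\leq K}$ with its mean subtracted.
A comparison score $x$ assigns the outcome probabilities
\begin{equation}\label{eq:models}
    p_{\BT,x}(y)=\sigma\bigl((2y-1)x\bigr),
    \qquad
    p_{\PL,x}(y)=\prod_{k=1}^{K-1}\frac{\exp(x^{y_k})}{\sum_{\ell=k}^K\exp(x^{y_\ell})}.
\end{equation}
The true score $x^\star(D)$ is obtained by using $r^\star$ in place of $r_\pi$.
The norm $\|\cdot\|$ is Euclidean.

\section{The LatentCP-DPO Framework}
\subsection{Conformal Calibration}
A pilot sample determines a real-valued nonconformity score $\widehat{s}(D,y)$.
\citet{xu2026} use the negative log-likelihood of a pilot DPO policy, but this choice plays no role below.
Levels $0<\gamma<\alpha<1$ are fixed before calibration, and $\varepsilon=\gamma/\alpha$.
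Given $\ncal\geq1$ labeled calibration units, let $k_\gamma=\lceil(\ncal+1)(1-\gamma)\rceil$.
The threshold $\widehat{q}$ is the $k_\gamma$-th smallest calibration score, or $+\infty$ if $k_\gamma>\ncal$, and the prediction set is
\[
    \Chat(D)=\{y\in\mathcal{Y}:\widehat{s}(D,y)\leq\widehat{q}\}.
\]

\subsection{Pessimistic Policy Optimization}
Let $\widehat{\mathcal{U}}(D)$ contain the comparison scores $x$ for which $p_{\M,x}$ gives $\Chat(D)$ mass at least $1-\varepsilon$.
If there are none, let it contain all comparison scores.
For a policy class $\Pi$ and $\nopt$ unlabeled contexts, the estimator is
\[
    \pihat\in\operatorname*{argmax}_{\pi\in\Pi}\ \sum_{i=1}^{\nopt}\ \inf_{x\in\widehat{\mathcal{U}}(D_i^{\mathrm{opt}})}\E_{y\sim p_{\M,x}}\bigl[\log p_{\M,x_\pi(D_i^{\mathrm{opt}})}(y)\bigr].
\]

\section{Theoretical Results}
The next two assumptions are contained in Assumptions~1 and~2 of \citet{xu2026}.

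\begin{assumption}[Calibration Sampling]\label{ass:sampling}
    Given the pilot sample, the calibration units are independent copies of a target unit $(D,y)$, in which $y$ has conditional law $p_{\M,x^\star(D)}$ given $D$.
\end{assumption}

\begin{assumption}[Bounded Scores]\label{ass:bounded}
    For some $B\in(0,\infty)$ and almost every $D$, all coordinates of $x^\star(D)$ and of $x_\pi(D)$, $\pi\in\Pi$, lie in $[-B,B]$.
\end{assumption}

We now recall the quantities in their bound.
The symbols $\E_D$ and $\Prob_D$ refer to a fresh target context, with the pilot and calibration samples held fixed.
The approximation error is $\mathcal{E}_\Pi=\inf_{\pi\in\Pi}\E_D\|x_\pi(D)-x^\star(D)\|^2$.
The comparison coefficient is
\begin{equation}\label{eq:comp}
    \Ccomp=\Ccomp(\pi^\star;\Pi)=\sup_{\pi\in\Pi}
    \frac{\E\bigl[\bigl((r_\pi-r^\star)(s,a)-(r_\pi-r^\star)(s,a')\bigr)^2\bigr]}{\E_D\|x_\pi(D)-x^\star(D)\|^2},
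\end{equation}
where $0/0=0$, $s\sim\rho$, and $a\sim\pi^\star(\cdot\mid s)$ and $a'\sim\pi(\cdot\mid s)$ are independent given $s$.

The disagreement $\omega_D\in[0,1]$ of a prediction set is $\mathbb{I}\{|\Chat(D)|\neq1\}$ for BT feedback.
For PL feedback, it equals $1$ if the set is empty, and otherwise
\[
    \omega_D=\frac{1}{K-1}\max_{y,z\in\Chat(D)}\sum_{k=2}^K\mathbb{I}\{R_k(y)\neq R_k(z)\},
    \qquad R_k(y)=\{y_k,\ldots,y_K\}.
\]
The conformal term $\Psi_{\alpha,\gamma}(\delta)$ is defined by
\begin{align}
    \widetilde{\eta}_{\alpha,\gamma}&=\E_D\left[\frac{2\varepsilon\omega_D+(1-\varepsilon)\omega_D^2}{1+\varepsilon}\right],\label{eq:eta}\\
    \Psi_{\alpha,\gamma}(\delta)&=\min\left\{1,\ \varepsilon^2+(1-\varepsilon^2)\left(\widetilde{\eta}_{\alpha,\gamma}+\gamma+\frac{\log(2/\delta)}{\ncal}\right)\right\}.\label{eq:psi}
\end{align}

\begin{theorem}[Suboptimality Guarantee for Every Policy]\label{thm:main}
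    Let Assumptions~\ref{ass:sampling} and~\ref{ass:bounded} hold, let $\Ccomp<\infty$, and let $\delta\in(0,1)$.
    Set
    \[
        C'_{\BT}=16B^2(1+e^B),
        \qquad
        C'_{\PL}=16K(K-1)^2B^2(1+e^{2B}).
    \]
    Given the pilot sample, there is an event of probability at least $1-\delta/2$, determined by the calibration sample, on which
    \begin{equation}\label{eq:main}
        \mathrm{SubOpt}_\beta(\pi,\pi^\dagger)\leq\frac{C'_{\M}\Ccomp}{2\beta}\,\Psi_{\alpha,\gamma}(\delta)-\beta\,\mathcal{K}(\pi^\dagger)
    \end{equation}
    for all $\pi\in\Pi$ and all policies $\pi^\dagger$ such that $J$ and $H$ are finite at $\pi^\star$, $\pi$, and $\pi^\dagger$.
\end{theorem}

\begin{corollary}[Theorem~2 of Xu et al., Full Statement]\label{cor:source}
    Under the same hypotheses, take any $C_{\mathrm{loc}},d_\Pi\geq1$ and set
    \begin{align*}
        C_{\BT}&=\max\left\{\frac{1}{\sigma(B)\sigma(-B)}+4,\ \frac{20}{\sigma(B)^2\sigma(-B)^2},\ \frac{4096\log(1+e^B)C_{\mathrm{loc}}^2}{\sigma(B)\sigma(-B)}\right\},\\
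        C_{\PL}&=\max\Bigl\{2K(K-1)e^{2B}+4,\ 40K^2(K-1)^2e^{4B},\ 4096Ke^{2B}[\log(K!)+BK]C_{\mathrm{loc}}^2\Bigr\}.
    \end{align*}
    Given the pilot sample, with probability at least $1-\delta$ over the remaining samples, any maximizer $\pihat$ satisfies
    \begin{equation}\label{eq:source}
        \mathrm{SubOpt}_\beta(\pihat,\pi^\dagger)\leq\frac{C_{\M}\Ccomp}{2\beta}\left(\mathcal{E}_\Pi+\Psi_{\alpha,\gamma}(\delta)+\frac{d_\Pi+\log(2/\delta)}{\nopt}\right)-\beta\,\mathcal{K}(\pi^\dagger)
    \end{equation}
    for all $\pi^\dagger$ such that $J$ and $H$ are finite at $\pi^\star$, $\pihat$, and $\pi^\dagger$.
\end{corollary}

Both results are proved in Appendix~\ref{app:proof}.
\citet{xu2026} also assume an independent i.i.d.\ optimization sample, a localized Rademacher bound with parameters $C_{\mathrm{loc}}$ and $d_\Pi$, and a common support for $\pihat$ and $\pi^\star$.
The first two are not needed, and the third follows from $\Ccomp<\infty$.
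Because (\ref{eq:main}) is uniform over $\Pi$, it also gives their Corollary~1 on approximate optimizers, without the optimization-gap term.

This uniformity limits what (\ref{eq:source}) can say about learning.
The inequality holds equally for a policy that \emph{minimizes} the training objective over $\Pi$.
Indeed, on the event in Theorem~\ref{thm:main}, its right-hand side is no smaller than the bound obtained from the diameter of the score range.
The intermediate estimates of \citet{xu2026} that involve their pessimistic benchmark, such as their Lemma~5 and Theorem~6, do use empirical optimality.
We neither use nor reprove those estimates, and our argument does not affect them or the coverage and lower-bound theorems of that paper.

\section{Conclusion}
The suboptimality guarantee for LatentCP-DPO follows from a floor on its conformal term, the triangle inequality, and the transfer from score error to KL divergence.
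Bounded scores supply both the floor and the upper bound on the error.
A guarantee that separates the estimator from the rest of its class would need a smaller multiplier on $\Psi_{\alpha,\gamma}(\delta)$ or a finer measure of conformal bias.

\subsection*{AI use statement}
The proof and the text of this paper were produced by Claude, an AI system.

\appendix
\section{Suboptimality Upper Bound}\label{app:proof}

\paragraph{Proof Roadmap.}
Appendix~\ref{app:lemmas} states two lemmas, Appendix~\ref{app:main} deduces the results from them, and Appendix~\ref{app:aux} proves the lemmas.
The pilot sample is fixed throughout.

\subsection{Conformal Floor and Score-to-Policy Transfer}\label{app:lemmas}

\begin{lemma}[Floor for the Conformal Term]\label{lem:floor}
    Let $p=\sigma(-B)$ for BT feedback and $p=\sigma(-2B)$ for PL feedback.
    Under Assumptions~\ref{ass:sampling} and~\ref{ass:bounded}, with probability at least $1-\delta/2$,
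    \[
        \Psi_{\alpha,\gamma}(\delta)\geq\frac{p}{4(K-1)^2}.
    \]
\end{lemma}

\begin{lemma}[Score-to-Policy Transfer]\label{lem:transfer}
    \textup{(i)} If $J$ and $H$ are finite at $\pi$ and $\pi^\star$, then $J_\beta(\pi^\star)-J_\beta(\pi)=\beta\,\mathcal{K}(\pi)$.
    \textup{(ii)} If Assumption~\ref{ass:bounded} holds and $\Ccomp<\infty$, then every $\pi\in\Pi$ satisfies
    \[
        \mathcal{K}(\pi)\leq\frac{\Ccomp}{2\beta^2}\,\E_D\|x_\pi(D)-x^\star(D)\|^2.
    \]
\end{lemma}

\subsection{Proof of the Main Results}\label{app:main}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
    Let $\Delta^2=4B^2$ for BT feedback and $\Delta^2=4KB^2$ for PL feedback, so that $C'_{\M}=4(K-1)^2\Delta^2/p$.
    By Assumption~\ref{ass:bounded} and the triangle inequality, $\|x_\pi(D)-x^\star(D)\|^2\leq\Delta^2$ almost surely.
    On the event of Lemma~\ref{lem:floor}, every $\pi\in\Pi$ therefore satisfies
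    \[
        \E_D\|x_\pi(D)-x^\star(D)\|^2\leq\Delta^2\leq C'_{\M}\Psi_{\alpha,\gamma}(\delta).
    \]
    Lemma~\ref{lem:transfer}(i) gives $\mathrm{SubOpt}_\beta(\pi,\pi^\dagger)=\beta\,\mathcal{K}(\pi)-\beta\,\mathcal{K}(\pi^\dagger)$.
    Applying Lemma~\ref{lem:transfer}(ii) to the first term proves (\ref{eq:main}).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:source}]
    Since $B^2\leq e^B$ and $1+e^B=1/\sigma(-B)$,
    \[
        C'_{\BT}\leq\frac{16}{\sigma(-B)^2}\leq C_{\BT},
        \qquad
        C'_{\PL}\leq32K(K-1)^2e^{3B}\leq C_{\PL},
    \]
    by comparison with the middle entry of each maximum.
    Now take $\pi=\pihat$ in (\ref{eq:main}) and add the two nonnegative terms.
\end{proof}

\subsection{Proofs of Auxiliary Results}\label{app:aux}

\begin{proof}[\bf Proof of Lemma~\ref{lem:floor}]
    Write $n=\ncal$ and $L=\log(2/\delta)$.
    A convex combination of two numbers is at least their minimum, so (\ref{eq:psi}) gives
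    \[
        \Psi_{\alpha,\gamma}(\delta)\geq\min\{1,\ \widetilde{\eta}_{\alpha,\gamma}+\gamma+L/n\}.
    \]
    This proves the claim if $\gamma+L/n\geq p/4$.
    Assume instead that $\gamma+L/n<p/4$.
    It suffices to show that $\widetilde{\eta}_{\alpha,\gamma}\geq1/(2(K-1)^2)$ with probability at least $1-\delta/2$.

    Given $D$, no outcome has true probability above $1-p$.
    Indeed, a BT probability is at most $\sigma(B)$, and a PL probability is at most the last factor in (\ref{eq:models}), which is at most $\sigma(2B)$.
    Let $m(D)$ be the second smallest of the scores $\widehat{s}(D,y)$, $y\in\mathcal{Y}$, counted with multiplicity.
    Let $q$ be a median of $m(D)$ under the target law; it does not depend on the calibration sample.
    At most one outcome scores strictly below $m(D)$, so a target unit satisfies
    \[
        \Prob\{\widehat{s}(D,y)\geq q\}\geq p\,\Prob_D\{m(D)\geq q\}\geq p/2.
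    \]
    Let $N$ count the calibration scores that are at least $q$.
    Markov's inequality, independence, and $1-e^{-1}\geq1/2$ give
    \[
        \Prob\{N\leq\gamma n\}\leq e^{\gamma n}\,\E[e^{-N}]\leq e^{\gamma n}(1-p/4)^n\leq e^{-n(p/4-\gamma)}\leq e^{-L}=\delta/2.
    \]

    Suppose that $N>\gamma n$.
    Then only $n-N<k_\gamma$ calibration scores lie strictly below $q$, so $\widehat{q}\geq q$.
    Hence $\Chat(D)$ contains two distinct outcomes whenever $m(D)\leq q$, and this has $\Prob_D$-probability at least $1/2$.
    For such $D$ we have $\omega_D\geq1/(K-1)$.
    This is the definition for BT feedback, and for PL feedback it holds because $R_2(y),\ldots,R_K(y)$ determine $y$.
    Finally, using $\omega_D\geq\omega_D^2$ in (\ref{eq:eta}),
    \[
        \widetilde{\eta}_{\alpha,\gamma}\geq\E_D[\omega_D^2]\geq\frac{1}{2(K-1)^2}.\qedhere
    \]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:transfer}]
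    Part (i) is standard, and part (ii) follows the argument of \citet[Lemma~6]{xu2026}.
    Put $w(s,a)=\log(\pi(a\mid s)/\pi^\star(a\mid s))$, so that
    \begin{equation}\label{eq:gibbs}
        r^\star(s,a)-r_\pi(s,a)=\beta\log Z(s)-\beta w(s,a).
    \end{equation}

    (i) Under $s\sim\rho$ and $a\sim\pi(\cdot\mid s)$, the left side is integrable with mean $J_\beta(\pi)$.
    Here we use the finiteness of $J(\pi)$ and $H(\pi)$, and the fact that the negative part of $\log(\pi/\pi_{\mathrm{ref}})$ has mean at most $1$.
    The case $\pi=\pi^\star$ shows that $\beta\log Z(s)$ is integrable with mean $J_\beta(\pi^\star)$.
    Taking expectations in (\ref{eq:gibbs}) proves (i).

    (ii) Draw $(s,a,a')$ as in (\ref{eq:comp}), and let $T=w(s,a')-w(s,a)$.
    By (\ref{eq:gibbs}) and (\ref{eq:comp}),
    \begin{equation}\label{eq:second}
        \beta^2\,\E[T^2]\leq\Ccomp\,\E_D\|x_\pi(D)-x^\star(D)\|^2<\infty.
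    \end{equation}
    Thus $\E[T^2\mid s]<\infty$ for almost every $s$.
    Fix such an $s$.
    Since $\pi^\star(\cdot\mid s)$ has full support and $T$ is almost surely finite, $\pi(\cdot\mid s)$ also has full support.
    Set $\mu(a,a')=\pi^\star(a\mid s)\pi(a'\mid s)$ and $\mu'(a,a')=\mu(a',a)$.
    Then $T=\log(\mu/\mu')$ changes sign when $a$ and $a'$ are exchanged, and $\mu-\mu'=(\mu+\mu')\tanh(T/2)$.
    Summing over $(a,a')$ and using $t\tanh(t/2)\leq t^2/2$, we obtain, at this prompt,
    \[
        \KL(\pi\|\pi^\star)+\KL(\pi^\star\|\pi)=\sum\mu T=\frac12\sum(\mu-\mu')T\leq\frac14\sum(\mu+\mu')T^2=\frac12\,\E[T^2\mid s].
    \]
    Drop the second divergence, average over $s$, and apply (\ref{eq:second}).
\end{proof}

\end{document}
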